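# The price of an unknown variable order in ultrahigh dimensional precision matrix estimation

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C13, C55

**Keywords:** Cholesky decomposition; Directed acyclic graph; Minimax rate; Precision matrix; Sample splitting; Variable ordering

## Abstract

Cholesky-based estimators of a precision matrix assume that the factor is sparse in a given order of the variables. This paper determines what is lost when that order is unknown. We observe $n$ Gaussian vectors whose well-conditioned $p\times p$ precision matrix has, in some order, a Cholesky factor with at most $k$ nonzero entries in each row and column. If the order is known, the minimax rate in spectral norm is $(k^2\log p/n)^{1/2}$. If it is unknown, we prove that the rate is $(k^3\log p/n)^{1/2}$, provided that $p$ is at most polynomial in $n$ and $k\le\min(n,p)^{1/5-\epsilon}$. Hence every rule for choosing or averaging orders loses a factor $\sqrt k$. For larger $p$ with $k^4\log p\le n$, the rate is $\{(k^2\log p+k^3)/n\}^{1/2}$ up to a factor $\log n$, and the loss disappears once $\log p\ge k^{1+\epsilon}\log^2n$. No faithfulness, signal strength or sure screening condition is imposed.

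## 1. Introduction

Portfolio weights and discriminant rules are obtained by applying a precision matrix to a vector, so their accuracy is governed by the spectral norm error of the estimated matrix. The modified Cholesky decomposition reduces the estimation of this matrix to a sequence of regressions (Pourahmadi, 1999; Huang et al., 2006). Much is known when the order of the variables is given. Bickel and Levina (2008) and Liu and Ren (2020) studied bandable factors, while Verzelen (2010) and Lee et al. (2019) studied sparse ones. Wang et al. (2020) applied the refitted cross validation of Fan et al. (2012) to factors with $k$ nonzero entries per row and column. Under sure screening, they obtained the spectral norm rate $(k^3\log p/n)^{1/2}$.

Sparsity of the factor depends on the order, and stocks or genes have no natural order. Wang et al. (2020, Section 4) acknowledged this and suggested sorting by variance. Kang and Deng (2017) and Cao and Zhang (2019) averaged over random orders. Rütimann and Bühlmann (2009) estimated a directed graph first and proved entrywise consistency under strong faithfulness. Recovery of the graph itself is studied by Aragam et al. (2015), Gao et al. (2022) and Oh et al. (2026), among others. The closest result to ours is due to van de Geer and Bühlmann (2013). Under a beta-min condition, they attained the known-order rate in Frobenius norm without knowing the order. This suggests that the order is statistically free. In spectral norm, however, the only general guarantees that we know of treat the precision matrix as having $k^2$ nonzero entries per row. They are no better than $(k^4\log p/n)^{1/2}$ (Ren et al., 2015; Cai et al., 2016).

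In this paper, we show that the order is not free in spectral norm, and we determine its price. In polynomial dimension, and for $k\le\min(n,p)^{1/5-\epsilon}$, the minimax rate is $(k^2\log p/n)^{1/2}$ with a known order and $(k^3\log p/n)^{1/2}$ with an unknown one. Thus the rate of Wang et al. (2020) is exactly what remains achievable when both the order and the screening assumption are removed. The lower bound rests on a new construction, in which reordering hides weak interactions between one variable and about $k^2$ others. We also show that the extra error depends on $\log n$ rather than $\log p$. As a result, the order becomes free in sufficiently high dimension, with a transition near $\log p=k$.

Section 2 introduces the estimator and states the results. Section 3 constructs the least favorable family, and Section 4 discusses the limitations. All remaining proofs are in the Appendix.

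## 2. An order-free estimator for precision matrix

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent $N_p(\mathbf 0,\Sigma)$ vectors, with $n$ even and $p\ge3$. Write $\Omega=\Sigma^{-1}=\mathbf L^T\mathbf D^{-1}\mathbf L$, where $\mathbf L$ is unit lower triangular and $\mathbf D$ is diagonal. Fix $M>1$. Let $\mathcal U_0(k)$ be the set of $\Omega$ with eigenvalues in $[1/M,M]$ such that $\mathbf L$ has at most $k$ nonzero entries in each row and column, counting the diagonal. The class with an unknown order is
$$\mathcal U(k)=\{\mathbf P\Omega\mathbf P^T:\ \Omega\in\mathcal U_0(k),\ \mathbf P\text{ a permutation matrix}\}.$$
Each member has the form $\mathbf A^T\mathbf A$ with $\mathbf A=\mathbf P\mathbf D^{-1/2}\mathbf L\mathbf P^T$. We call such an $\mathbf A$ a *factor*.

Throughout, let
$$\tau=\sqrt{\log p/n},\qquad d=2k^2,\qquad N=\min(n,p),\qquad [p]=\{1,\dots,p\}.$$
Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $M$ and on exponents declared fixed. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\mathbf B|$ for the entrywise absolute value. Let $\|\mathbf W\|_{[s]}=\max_{|J|\le s}\|\mathbf W_{JJ}\|$. If $\mathbf B$ has rows $\mathbf b_t$ and at most $s$ nonzero entries per column, the Cauchy–Schwarz inequality gives
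$$\|\mathbf B\|\le\big\||\mathbf B|\big\|\le\sqrt s\,\max_t\|\mathbf b_t\|_2.\tag{2.1}$$

### 2.1. A naive estimator

Split the sample into halves, with sample second moment matrices $\widehat\Sigma_1$ and $\widehat\Sigma_2$. Theorem 4.6.1 of Vershynin (2018) and a union bound give the following standard fact. For each $s$ with $s\log p\le4n$, with probability at least $1-p^{-4}$,
$$\|\widehat\Sigma_1-\Sigma\|_{[s]}\le C_0\sqrt s\,\tau.\tag{2.2}$$
The same holds for any centered Gaussian vector of dimension at most $2p$ whose covariance has norm at most $2M$. Define
$$\mathcal C=\{\Omega'\in\mathcal U(k):\ \|\widehat\Sigma_1-\Omega'^{-1}\|_{[s]}\le C_0\sqrt s\,\tau\ \text{ for } s=k\text{ and }s=d\}.$$

Suppose that $\Omega,\Omega'\in\mathcal C$, and let $\mathbf u=(\Omega'-\Omega)\mathbf e_i$. The vectors $\mathbf u$ and $\Omega'\mathbf e_i$ are supported in a common set of at most $d$ indices, and $\mathbf u^T\Sigma\mathbf u=\mathbf u^T(\Sigma-\Omega'^{-1})\Omega'\mathbf e_i$. Therefore
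$$\max_i\|(\Omega'-\Omega)\mathbf e_i\|_2\lesssim k\tau.\tag{2.3}$$
By (2.1), an arbitrary member of $\mathcal C$ has error $O(k^2\tau)$.

This argument uses only the number of nonzero entries in each row of $\Omega'-\Omega$. Its support, however, lies in a union of cliques of size at most $k$. There are far fewer such unions than graphs of degree $d$, so they can collect less spurious correlation. We use the second half of the sample to exploit this.

### 2.2. Validated estimator

A *mask* is a symmetric set $\Gamma\subset[p]^2$ with at most $d$ elements in each row. The matrix $\mathbf W\circ\Gamma$ keeps the entries of $\mathbf W$ in $\Gamma$ and sets the others to zero. A *catalogue* $\mathfrak M$ of *cost* $K\ge\log p$ assigns to each $V\subset[p]$ a family $\mathfrak M(V)$ of at most $e^{K|V|}$ masks contained in $V^2$.

For a unit vector $\mathbf v$ and $q\ge0$, let $V_q$ index its $\min(2^q,p)$ largest coordinates in absolute value, with ties broken by index. Put $V_{-1}=\emptyset$. A mask is *admissible* for $\mathbf v$ if, for every $q$, it agrees on $V_q^2\setminus V_{q-1}^2$ with some member of $\mathfrak M(V_q)$. Define the seminorm
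$$\|\mathbf W\|_{\mathfrak M}=\sup\{|\mathbf v^T(\mathbf W\circ\Gamma)\mathbf v|:\ \|\mathbf v\|_2=1,\ \Gamma\text{ admissible for }\mathbf v\}.$$
The proposed estimator is
$$\widehat\Omega\in\operatorname*{argmin}_{\Omega'\in\mathcal C}\ \max_{\Omega''\in\mathcal C}\ \|\Omega'\widehat\Sigma_2\Omega''-\Omega''\|_{\mathfrak M},\tag{2.4}$$
with $\widehat\Omega=\mathbf I$ if the compact set $\mathcal C$ is empty. It is positive definite and requires no order as input.

Criterion (2.4) is a minimum distance rule in the spirit of Yatracos (1985). Sample covariance matrices under a fixed mask were analyzed by Levina and Vershynin (2012) and Chen et al. (2012). Here the bound must hold for all admissible masks at once.

In the *clique catalogue*, $\mathfrak M(V)$ consists of all sets $\bigcup_{t=1}^{2p}C_t^2$, where $C_t\subset V$, $|C_t|\le k$, and each index lies in at most $2k$ of the $C_t$. A second catalogue, learned from the first half of the sample, is defined in the proof of Theorem 2.

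### 2.3. Minimax properties

For a class $\mathcal A$, let $R(\mathcal A)$ be the infimum of those $r$ for which some estimator $\widetilde\Omega$ satisfies $\sup_{\Omega\in\mathcal A}P(\|\widetilde\Omega-\Omega\|>r)\le1/5$. We first record the benchmark, which follows from standard arguments.

**Proposition 1.** *Fix $\epsilon>0$. If $2\le k\le p^{1/2-\epsilon}$, $k^2\log p\le n$ and $p$ is sufficiently large, then $R(\mathcal U_0(k))\asymp\sqrt{k^2\log p/n}$.*

**Theorem 1.** *For all $n,p,k$ and every $\Omega\in\mathcal U(k)$, the estimator (2.4) with the clique catalogue satisfies, with probability at least $1-p^{-2}$,*
$$\|\widehat\Omega-\Omega\|\lesssim\sqrt{\frac{k^3\log p}{n}}.$$

**Theorem 2.** *Suppose that $k^4\log p\le n$, and let $\rho\ge1$ be an integer. There is a catalogue, determined by the first half of the sample, such that for every $\Omega\in\mathcal U(k)$, with probability at least $1-p^{-2}$,*
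$$\|\widehat\Omega-\Omega\|\lesssim\log\Big(2+\frac{\log k}{\rho}\Big)\sqrt{\frac{k^2\log p}{n}}+\sqrt{\frac{2^\rho k^3\log^2n}{n}}.$$

The main result is that the $k^3$ term cannot be removed.

**Theorem 3.** *Fix $\epsilon>0$. If $2\le k\le N^{1/5-\epsilon}$, $k^2\log p\le n$ and $N$ is sufficiently large, then*
$$R(\mathcal U(k))\gtrsim\sqrt{\frac{k^2\log p+k^3\log N}{n}}.$$

**Corollary 1.** *Assume the conditions of Theorem 3 and $k^4\log p\le n$.*

*(a) If $p\le n^a$ for a fixed $a$, then*
$$R(\mathcal U(k))\asymp\sqrt{k^3\log p/n}\asymp\sqrt k\,R(\mathcal U_0(k)).$$

*(b) In general,*
$$\sqrt{\frac{k^2\log p+k^3\log N}{n}}\lesssim R(\mathcal U(k))\lesssim\sqrt{\frac{k^2(\log\log8k)^2\log p+k^3\log^2n}{n}}.$$

*(c) If $\log p\ge k^{1+\epsilon}\log^2n$, then $R(\mathcal U(k))\asymp R(\mathcal U_0(k))$.*

Part (a) combines Proposition 1 with Theorems 1 and 3. Parts (b) and (c) use Theorem 2 with $\rho=1$ and $\rho=\lceil\epsilon\log_2k\rceil$, respectively.

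For example, let $k\asymp n^a$ and $\log p\asymp n^b$, where $0<a<1/5$, $b>0$ and $4a+b<1$. Not knowing the order multiplies the error by $n^{(a-b)/2+o(1)}$ if $a\ge b$, and by a bounded factor if $a<b$. All these rates also hold for estimating $\Sigma$, because inversion is bi-Lipschitz on $\mathcal U(k)$ and projecting an estimator onto the parameter set at most doubles its error.

## 3. A least favorable family

The idea behind Theorem 3 is as follows. Let $y$ enter the regressions of about $k$ variables $z$, with coefficient $\gamma\asymp k^{-1/2}$. Adding a regressor $x$ with coefficient $h$ to the equation of $z$ creates an entry of size $h\gamma$ at position $(x,y)$ of the precision matrix. In this way $y$ can interact with about $k^2$ variables. The same step creates the larger entry $h$ at $(x,z)$, which the data would reveal.

Now suppose that $x$ and $z$ have a remote common descendant $r$. When $r$ is moved ahead of them, they become conditionally dependent, and a coefficient linking them is needed merely to preserve the original law. The entry at $(x,z)$ is then absorbed. By using two versions of $z$, we can keep the entry at $(x,y)$.

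### 3.1. The baseline model

Assume the conditions of Theorem 3 and $k\ge20$. Let $\kappa\in(0,1/10)$ be a small constant depending on $M$, and let $c_1\in(0,1)$ be a small absolute constant. Put
$$\ell=\lfloor k/10\rfloor,\qquad g=\Big\lfloor\frac{\epsilon\log N}{\log(2/\kappa^2)}\Big\rfloor,\qquad w=2^{g-1}\ell,\qquad m=2w\ell,$$
$$\gamma=\kappa/\sqrt\ell,\qquad h=\sqrt{c_1g\ell/n},\qquad\alpha=\sqrt h,\qquad\vartheta=\alpha\sqrt m/\kappa^{g+2}.$$
Since $\ell^5\le nN^{-5\epsilon}$ and $(2/\kappa^2)^g\le N^\epsilon$, for large $N$ we have
$$h\ell^2\le N^{-2\epsilon},\qquad\vartheta\le\kappa.\tag{3.1}$$

Let $\mathcal J$ consist of $\ell$ blocks of size $w$, and let $\mathcal S$ consist of $\ell$ blocks of size $2w$. The baseline model has independent standard normal variables $y_s$, $s\in\mathcal S$, together with $\ell$ copies of the following system. The copies share the $y_s$. All noise terms are independent and, unless stated otherwise, standard normal.

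1. For $j\in\mathcal J$, the variable $x_j$ is pure noise. For $s\in\mathcal S$, each of $z_s^+$ and $z_s^-$ equals $\gamma y_s$ plus noise. Write $z_s=z_s^+-z_s^-$.
2. Each $x_j$ and each difference $z_s$ is the root of a tree of depth $g+2$. The root and its children have $\ell$ children each, and the other internal nodes have two. If a node has $c$ children, each child equals $\kappa/\sqrt c$ times that node, plus noise. Thus the root has $\ell$ branches with $2w$ leaves each.
3. In the tree of $x_j$, give each $s$ in the $i$th block of $\mathcal S$ its own leaf in the $i$th branch. In the tree of $z_s$, give each $j$ in the $i$th block of $\mathcal J$ its own leaf in the $i$th branch. For every $(j,s)$, let $r_{js}$ be $\vartheta$ times the sum of its two leaves, plus noise.

It follows that
$$r_{js}=\alpha(x_j+z_s)+\xi_{js},$$
where $\xi_{js}$ collects the noise of $r_{js}$ and of the two paths leading to it. Choose the noise variance of $r_{js}$ in $[1-3\kappa^2,1]$ so that $\operatorname{var}(\xi_{js})=1$.

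The model has at most $7\ell m^2=7\ell^54^g\le p$ variables. Any remaining coordinates are independent standard normal. Denote the precision matrix by $\Omega_0$.

### 3.2. Changing the order

Call a graph $F\subset\mathcal J\times\mathcal S$ *proper* if its edges between each pair of blocks form a matching. Its degrees $d_j$ and $d_s$ are then at most $\ell$. Distinct edges use disjoint paths below the roots, so the $\xi_e$, $e\in F$, are independent. Choose a proper graph in every copy. We suppress the copy index and also write $F$ for the whole collection.

Call the variables $y$, $x$, $z^\pm$ and $\mathbf r=(r_e)_{e\in F}$ *active*. With $\zeta_s^\pm=z_s^\pm-\gamma y_s$, their baseline density is proportional to $\exp\{-(\|\mathbf y\|_2^2+\sum_{\text{copies}}Q)/2\}$, where
$$Q=\sum_jx_j^2+\sum_s\{(\zeta_s^+)^2+(\zeta_s^-)^2\}+\sum_{(j,s)\in F}(r_{js}-\alpha x_j-\alpha z_s)^2.$$
Let $R_j$ and $R_s$ be the sums of $r_e$ over the edges at $j$ and at $s$. Put $b_j=\sqrt{1+hd_j}$, $b_s=\sqrt{1+hd_s}$, $c_s=\sqrt{1+2hd_s}$, and
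$$\lambda_j=b_jx_j-\frac{\alpha R_j}{b_j},\qquad\lambda_s^+=\frac{c_s\zeta_s^+-\alpha R_s/c_s}{b_s},\qquad\lambda_s^-=b_s\zeta_s^--\frac{hd_s\zeta_s^+-\alpha R_s}{b_s}.$$
Use $(r-\alpha x-\alpha z)^2=(r-\alpha x)^2+(r-\alpha z)^2-r^2+2hxz$ and complete the squares. This gives
$$Q=\mathbf r^T(\mathbf I-\mathbf C_1-\mathbf C_2)\mathbf r+\sum_j\lambda_j^2+\sum_s\{(\lambda_s^+)^2+(\lambda_s^-)^2\}+2h\sum_{(j,s)\in F}x_jz_s,\tag{3.2}$$
where $\mathbf r^T\mathbf C_1\mathbf r=\sum_jhR_j^2/b_j^2$ and $\mathbf r^T\mathbf C_2\mathbf r=\sum_s2hR_s^2/c_s^2$.

Order the edges lexicographically. For $a=1,2$, write $\mathbf I-\mathbf C_a=(\mathbf I+\mathbf T_a)^T(\mathbf I+\mathbf T_a)$ with $\mathbf T_a$ lower triangular. The matrix $\mathbf I-\mathbf C_a$ has one block $(\mathbf I+t\mathbf 1\mathbf 1^T)^{-1}$, with $t=ah$, for the edges at each vertex of $\mathcal J$ (if $a=1$) or $\mathcal S$ (if $a=2$). Row $i$ of the corresponding block of $\mathbf I+\mathbf T_a$ has
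$$\text{diagonal entry }f_i=\Big(1-\frac t{1+it}\Big)^{1/2}\quad\text{and earlier entries }-\frac{tf_i}{1+(i-1)t}.\tag{3.3}$$
So the entries of $\mathbf T_a$ are $O(h)$, and they change by $O(h^2)$ when $i$ changes by one.

Write $j\sim s$ for $(j,s)\in F$. We replace $Q$ by
$$Q_F=\|(\mathbf I+\mathbf T_1+\mathbf T_2)\mathbf r\|_2^2+\sum_s(\lambda_s^+)^2+\sum_j\Big(\lambda_j+\frac h{b_j}\sum_{s\sim j}\frac{z_s^+}{b_s^2}\Big)^2+\sum_s\Big(\lambda_s^--\frac h{b_s}\sum_{j\sim s}x_j\Big)^2.\tag{3.4}$$
The conditional law of the other variables given the active ones is left unchanged. Let $\Omega_F$ be the resulting precision matrix. The quadratic form of $\Omega_F-\Omega_0$ is the sum over the copies of $Q_F-Q$. Subtracting (3.2) from (3.4) yields
$$\begin{aligned}Q_F-Q=\sum_{(j,s)\in F}\Big\{&\frac{2h}{b_s^2}\Big(\gamma x_jy_s-\alpha x_jR_s-\frac{\alpha R_jz_s^+}{b_j^2}\Big)\\&+\frac{h^2}{b_s^2}\Big(\frac{z_s^+}{b_j^2}\sum_{s'\sim j}\frac{z_{s'}^+}{b_{s'}^2}+x_j\sum_{j'\sim s}x_{j'}\Big)+2(\mathbf T_1\mathbf r)_{js}(\mathbf T_2\mathbf r)_{js}\Big\}.\end{aligned}\tag{3.5}$$
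All products $x_jz_s^\pm$ have cancelled, while the products $x_jy_s$ remain. The Appendix shows that $\Omega_F\in\mathcal U(k)$, and that the data cannot tell whether a given $j$ has any edges.

## 4. Discussions

We have shown that an unknown order raises the minimax spectral norm error by a factor $\sqrt k$ in polynomial dimension, and that this factor disappears in ultrahigh dimension. The lower bound applies to all estimators, including those that sort by variance, search over orders or average over them.

The results have several limitations. The upper bounds assume Gaussian data and known $k$ and $M$. The estimator (2.4) requires an exhaustive search, and we do not know whether its rate is attainable in polynomial time. Logarithmic gaps remain in Corollary 1(b). Finally, Theorem 1 holds for every $k$, but we have proved it sharp only for $k\le N^{1/5-\epsilon}$. In particular, it remains open whether $k^2\log p=o(n)$ always suffices for consistency when the order is unknown.

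## Appendix

Let $\mathbf A$ be a factor of $\Omega$, with rows $\mathbf a_t$. Suppose that $J$ contains the support of $\mathbf a_t$ and consists of $t$ and some of its predecessors in the order of $\mathbf A$. The identity $\mathbf A\Sigma=(\mathbf A^T)^{-1}$ gives
$$(\mathbf a_t)_J=a_{tt}^{-1}(\Sigma_{JJ})^{-1}\mathbf e_t,\qquad a_{tt}^2=\mathbf e_t^T(\Sigma_{JJ})^{-1}\mathbf e_t\in[1/M,M].\tag{A.1}$$

**Lemma A.1.** *Let $k^2\log p\le n$, and let $\mathfrak M$ be a catalogue of cost $K$ determined by the first half of the sample. For every $\Omega\in\mathcal U(k)$, with probability at least $1-p^{-2}$, we have $\Omega\in\mathcal C$ and*
$$\|\widehat\Omega-\Omega\|_{\mathfrak M}\lesssim k\sqrt{K/n}+k^3\tau^2.$$

**Proof.** Condition on the first half and assume $\Omega\in\mathcal C$, which fails with probability at most $2p^{-4}$. Put $\mathbf W=\widehat\Sigma_2-\Sigma$. We have
$$\Omega\widehat\Sigma_2\Omega''-\Omega''=\Omega\mathbf W\Omega'',\qquad\widehat\Omega\widehat\Sigma_2\Omega-\Omega=\widehat\Omega-\Omega+\widehat\Omega\mathbf W\Omega.$$
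The seminorm is invariant under transposition. With $\mathbf Z=\Omega\mathbf W\Omega$, definition (2.4) therefore implies
$$\|\widehat\Omega-\Omega\|_{\mathfrak M}\le2\|\mathbf Z\|_{\mathfrak M}+2\max_{\Omega'\in\mathcal C}\|(\Omega'-\Omega)\mathbf W\Omega\|_{\mathfrak M}.\tag{A.2}$$

Apply (2.2) to the vectors $(\mathbf x_i,\Omega\mathbf x_i)$ of the second half, with $s=2d$. With probability at least $1-p^{-4}$, we get $|\mathbf u^T\mathbf W\Omega\mathbf u'|\lesssim k\tau$ for all $d$-sparse unit vectors $\mathbf u,\mathbf u'$. By (2.3), every row of $\{(\Omega'-\Omega)\mathbf W\Omega\}\circ\Gamma$ then has norm $O(k^2\tau^2)$, for every mask $\Gamma$. By (2.1), the last term of (A.2) is $O(k^3\tau^2)$.

It remains to bound $\|\mathbf Z\|_{\mathfrak M}$. Write $\mathbf Z=(2/n)\Xi^T\Xi-\Omega$, where $\Xi=\mathbf G\Omega^{1/2}$ and $\mathbf G$ has independent standard normal entries. Let $\mathcal K$ be the set of $\mathbf G$ such that $\|\Xi\mathbf u\|_2\le C\sqrt n\|\mathbf u\|_2$ for all $d$-sparse $\mathbf u$. This set is convex and, for large $C$, contains the preceding event.

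Fix a matrix $\mathbf T$ supported in a mask, and let $f(\mathbf G)=\sum_{i,j}T_{ij}Z_{ij}$. Its gradient $(2/n)\Xi(\mathbf T+\mathbf T^T)\Omega^{1/2}$ has Frobenius norm $O(\|\mathbf T\|_F/\sqrt n)$ on $\mathcal K$. So the restriction of $f$ to $\mathcal K$ extends to the whole space with that Lipschitz constant. Since $Ef=0$ and $\operatorname{var}f\lesssim\|\mathbf T\|_F^2/n$, the median of the extension is $O(\|\mathbf T\|_F/\sqrt n)$. Gaussian concentration gives
$$P\big(\mathbf G\in\mathcal K,\ |f|>C\|\mathbf T\|_F\sqrt{x/n}\big)\le2e^{-x},\qquad x\ge1.\tag{A.3}$$

We claim that on $\mathcal K$, outside an event of probability $p^{-4}$,
$$\Big|\sum_{(i,j)\in\Gamma,\ j\in J}u_i\sigma_jZ_{ij}\Big|\lesssim\sqrt{\frac{K|V|}n}\Big(\sum_{(i,j)\in\Gamma,\ j\in J}u_i^2\Big)^{1/2}\tag{A.4}$$
for all $J\subset V\subset[p]$, $\Gamma\in\mathfrak M(V)$, $\mathbf u\in\mathbb R^V$ and $\boldsymbol\sigma\in[-1,1]^J$. By convexity, we may take $\boldsymbol\sigma\in\{\pm1\}^J$. By linearity, we may take $\mathbf u$ in a $1/2$-net of the unit sphere of the Euclidean seminorm on the right. For $|V|=s$, this leaves at most $p^se^{Ks}3^s5^s\le e^{5Ks}$ choices. Apply (A.3) with $x=11Ks$ and sum over $s$ to obtain the claim.

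Now let $\Gamma$ be admissible for a unit vector $\mathbf v$. Put $J_q=V_q\setminus V_{q-1}$ and $w_q=\max_{j\in J_q}|v_j|$, omitting empty levels. For $q\ge1$, we have $|V_q|\le4|J_{q-1}|$ and $|J_{q-1}|w_q^2\le\|\mathbf v_{J_{q-1}}\|_2^2$. Hence $\sum_q|V_q|w_q^2\le5$.

Apply (A.4) with $V=V_q$, $J=J_q$ and $w_q\sigma_j=v_j$, taking $u_i=2v_i$ on $V_{q-1}$ and $u_i=v_i$ on $J_q$. Summing over $q$ and using the Cauchy–Schwarz inequality, we obtain
$$|\mathbf v^T(\mathbf Z\circ\Gamma)\mathbf v|\lesssim\sqrt{\frac Kn}\sum_qw_q|V_q|^{1/2}\Big(\sum_{(i,j)\in\Gamma,\ j\in J_q}v_i^2\Big)^{1/2}\le\sqrt{\frac{5dK}n}.$$
The total failure probability is at most $4p^{-4}\le p^{-2}$. ∎

**Proof of Theorem 1.** We may assume $k^3\tau^2\le1$, since the error never exceeds $M$. A member of the clique catalogue is determined by listing, for each $i\in V$, the sets $C_t$ that contain it. So $|\mathfrak M(V)|\le(2p+1)^{2k|V|}$, and the cost is $O(k\log p)$.

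Let $C_1,\dots,C_{2p}$ be the row supports of factors of $\widehat\Omega$ and $\Omega$. The mask $\bigcup_tC_t^2$ contains the support of $\widehat\Omega-\Omega$ and is admissible for every $\mathbf v$. Thus $\|\widehat\Omega-\Omega\|\le\|\widehat\Omega-\Omega\|_{\mathfrak M}$, and Lemma A.1 applies. ∎

**Proof of Theorem 2.**

*Step 1: large coefficients are local.* Fix a member of $\mathcal C$ and let $\widetilde\Sigma$ be its inverse, taking $\widetilde\Sigma=\mathbf I$ if $\mathcal C$ is empty. Join $i\ne j$ when $|\widetilde\Sigma_{ij}|\ge1/n$. This graph has degree at most $M^2n^2$. Call two indices *close* if their distance in it is at most $\lceil4M^2\log n\rceil$. Each index is close to at most $H$ indices, where $\log H\lesssim\log^2n$.

Let $\mathbf a_t$ be a row of a factor of some $\Omega'\in\mathcal C$. We claim that its part on the indices not close to $t$ has norm $O(\sqrt k\tau)$. Let $J$ be the support of $\mathbf a_t$. Obtain $\Theta$ from $\widetilde\Sigma_{JJ}$ by deleting the off-diagonal entries of modulus below $1/n$. Then
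$$\|\Theta-(\Omega'^{-1})_{JJ}\|\le2C_0\sqrt k\tau+k/n\lesssim\sqrt k\tau.$$
If the left side exceeds $1/(2M)$, the claim follows from $\|\mathbf a_t\|_2\le\sqrt M$. Otherwise $\Theta$ has eigenvalues in $[1/(2M),2M]$. By (A.1), $\mathbf a_t$ is then within $O(\sqrt k\tau)$ of
$$a_{tt}^{-1}\Theta^{-1}\mathbf e_t=\frac1{2Ma_{tt}}\sum_{i\ge0}\Big(\mathbf I-\frac\Theta{2M}\Big)^i\mathbf e_t.$$
The terms with $i\le\lceil4M^2\log n\rceil$ are supported on indices close to $t$, and the others sum to $O(1/n)$. This proves the claim. The decay argument is that of Demko et al. (1984).

*Step 2: the catalogue.* A *pattern* is a set $\mathcal P\subset[2p]\times[p]$ with at most $k$ entries per row and $2k$ per column. When speaking of closeness, we read row labels modulo $p$. An entry $(t,j)$ is *near* if $t$ and $j$ are close, and *far* otherwise. For $\mathcal E\subset\mathcal P$, define the mask
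$$\Pi(\mathcal E)=\{(i,j):\ \text{for some }t,\ (t,i)\text{ and }(t,j)\text{ lie in }\mathcal E\text{ and at least one is near}\}.$$

Given $V$, start with the set $\mathcal E$ of near entries of $\mathcal P$ in the columns $V$. Add a far entry $(t,j)\in\mathcal P$ whenever there is a near entry $(t,i)\in\mathcal E$ with $(i,j)\in\Pi(\mathcal E)$. Continue until nothing can be added, and call the result $\mathcal E(V)$. It does not depend on the order of the additions, and it increases with $V$. If $(t,i)\in\mathcal P$ is near, $i\in V$ and $(t,j)\in\mathcal P$ is far, then
$$(i,j)\in\Pi(\mathcal E(V))\iff(t,j)\in\mathcal E(V).\tag{A.5}$$
Let $\mathfrak M(V)$ consist of the sets $\Pi(\mathcal E(V'))\cap V^2$, over all patterns and all $V'\supset V$ with $|V'|\le2^\rho|V|$.

*Step 3: its cost.* We use the following count. In a directed graph with out-degrees at most $u$, consider the sets of size at most $s$ that can be grown from a given initial set along edges. There are at most $(u+1)^{2s}$ of them. Indeed, a breadth-first search encodes such a set by listing the new neighbors of each element, followed by a stop symbol.

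Join two elements of $V'$ if they are close to a common index. By induction over the additions, each pair in $\Pi(\mathcal E(V'))$ lies within one component of $V'$. Whether $(i,j)\in\Pi(\mathcal E)$ depends only on columns $i$ and $j$ of $\mathcal E$. Hence the construction runs separately in each component, and components that miss $V$ can be discarded. This leaves at most $(H^2+1)^{2^{\rho+1}|V|}$ choices of $V'$.

Given $V'$, there are at most $(2H+1)^{2k|V'|}$ choices for the near entries. Suppose that a far entry $(t,j)$ is added through the near entry $(t,i)$. Then some entries $(t',i)$ and $(t',j)$ are already present, and one of them is near.

- If $(t',i)$ is near, then $t$ and $t'$ are close to a common index. So $(t,j)$ is one of at most $2H^2$ entries determined by $(t',j)$.
- If $(t',j)$ is near, then $t$ is close to $i$ and $j$ is close to $t'$. So $(t,j)$ is one of at most $2H^2$ entries determined by $(t',i)$.

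These lists do not depend on $\mathcal P$. Since $|\mathcal E(V')|\le2k|V'|$, there are at most $(4H^2+1)^{4k|V'|}$ choices for the far entries. The catalogue therefore has cost
$$K=\log p+C2^\rho k\log^2n.\tag{A.6}$$

*Step 4: what the masks omit.* Work on the event of Lemma A.1. Let $\Delta=\widehat\Omega-\Omega$, and take a unit vector $\mathbf v$ with $|\mathbf v^T\Delta\mathbf v|=\|\Delta\|$. Stack factors of $\widehat\Omega$ and $\Omega$ into a $2p\times p$ matrix with rows $\mathbf a_t$, so that $\Delta=\sum_t\pm\mathbf a_t\mathbf a_t^T$. Let $\mathcal P$ be its support, and let $\mathbf B$ and $\mathbf E$ be its near and far parts. Step 1 and (2.1) give $\||\mathbf E|\|\lesssim k\tau\le1$, and hence $\|\mathbf B\|\lesssim1$.

Put $U_m=V_{m\rho}$, and let $m(i)$ be the first $m$ with $i\in U_m$. Define
$$\Gamma=\{(i,j):\ (i,j)\in\Pi(\mathcal E(U_{\max\{m(i),m(j)\}}))\}.$$
On $V_q^2\setminus V_{q-1}^2$ the maximum equals $\lceil q/\rho\rceil$. Thus $\Gamma$ is admissible for $\mathbf v$. Moreover,
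$$\mathbf v^T(\Delta-\Delta\circ\Gamma)\mathbf v=\sum_t\pm\sum_{(i,j)\notin\Gamma}a_{ti}a_{tj}v_iv_j.$$
No product of two near entries occurs here. Products of two far entries contribute at most $\||\mathbf E|\|^2$.

Fix a far entry $(t,j)$, and let $m^*\le\infty$ be the first $m$ with $(t,j)\in\mathcal E(U_m)$. By (A.5), a near entry $(t,i)$ has $(i,j)\notin\Gamma$ exactly when $\max\{m(i),m(j)\}<m^*$. So the sum of $a_{ti}v_i$ over these $i$ is either zero or $(\mathbf B\mathbf v_{U_m})_t$ for some $m$. Here $\mathbf v_U$ denotes $\mathbf v$ set to zero outside $U$. With $\varphi_t=\max_m|(\mathbf B\mathbf v_{U_m})_t|$, we conclude that
$$\|\Delta\|\le\|\Delta\|_{\mathfrak M}+Ck\tau(1+\|\boldsymbol\varphi\|_2).\tag{A.7}$$

*Step 5: the maximal sums.* Let $T=\lceil\rho^{-1}\log_2(2k^2)\rceil$, $I_c=U_{cT}$ for $c\ge0$, and $I_{-1}=\emptyset$. Let $\mathbf v^c$ be the part of $\mathbf v$ on $I_c\setminus I_{c-1}$, and define $\boldsymbol\varphi^c$ as $\boldsymbol\varphi$ with $\mathbf v^c$ in place of $\mathbf v$.

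We use the Rademacher–Menshov argument. The sets $U_m$ cut $\mathbf v^c$ into at most $T$ pieces. Each initial run of pieces is a disjoint union of dyadic intervals, at most one from each of $1+\lceil\log_2T\rceil$ scales. Intervals of the same scale are disjoint, so
$$\|\boldsymbol\varphi^c\|_2\le(1+\lceil\log_2T\rceil)\|\mathbf B\|\,\|\mathbf v^c\|_2.$$

Suppose that $c$ is the first index for which row $t$ of $\mathbf B$ meets $I_c$. There are at most $2k|I_c|$ such rows, each with $\ell_1$-norm at most $\sqrt{kM}$. For these rows,
$$\varphi_t\le\varphi_t^c+\varphi_t^{c+1}+\sqrt{kM}\max_{i\notin I_{c+1}}|v_i|.$$
The last term is absent if $I_{c+1}=[p]$. Otherwise $|I_{c+1}\setminus I_c|\ge k^2|I_c|$, so its square is at most $M\|\mathbf v^{c+1}\|_2^2/(k|I_c|)$. These squares sum over all rows to at most $2M$. Hence $\|\boldsymbol\varphi\|_2\lesssim\log(2+\rho^{-1}\log k)$.

Combining this with (A.6), (A.7), Lemma A.1 and $k^3\tau^2\le k\tau$ proves the theorem. ∎

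The lower bounds use the device of Cai and Zhou (2012), which applies Assouad's method across rows and a mixture within each row. Let $\mathcal J$ and $\mathcal S$ be as in Section 3.1, for any positive integers $\ell$ and $w$. In each of $\nu$ independent copies, draw a proper graph as follows. For each pair of blocks, choose a uniformly random injection from the $\mathcal J$-block into the $\mathcal S$-block. Draw independent fair bits $\eta_j$, and keep the $\ell$ edges at $j$ exactly when $\eta_j=1$.

Fix a copy and a vertex $j_0$. Condition on everything except $\eta_{j_0}$ and the set $\theta\subset\mathcal S$ of images of $j_0$. In each block, independently, $\theta$ picks a uniform element among $w+1$ unused ones. For an independent copy $\theta'$ and $t\ge0$, it follows that
$$Ee^{t|\theta\cap\theta'|}\le\exp(\ell e^t/w).\tag{A.8}$$
Let $\delta$ be the largest total variation distance between the conditional laws of the sample given $\eta_{j_0}=0$ and given $\eta_{j_0}=1$. The maximum is over all copies, vertices and conditionings.

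We bound $\delta$ through the chi-square divergence. If $\phi_\Sigma$ is the $N(\mathbf 0,\Sigma)$ density and $\mathbf H,\mathbf H'$ are symmetric with norm below one, a Gaussian integral gives
$$\int\phi_{\mathbf I+\mathbf H}\,\phi_{\mathbf I+\mathbf H'}/\phi_{\mathbf I}=\det(\mathbf I-\mathbf H\mathbf H')^{-1/2}.\tag{A.9}$$

**Lemma A.2.** *Suppose that the random graphs $F$ index matrices $\Omega_F\in\mathcal A$. Suppose also that, in every copy, $\sum_s(\Omega_F)_{x_j,y_s}$ is zero when $\eta_j=0$ and at least $\mu$ when $\eta_j=1$. If $\delta\le1/4$, then $R(\mathcal A)\ge\mu\sqrt\nu/8$.*

**Proof.** Given an estimator $\widetilde\Omega$, guess $\eta_j$ by comparing $\sum_s\widetilde\Omega_{x_j,y_s}$ with $\mu/2$. Each guess is wrong with probability at least $3/8$. So with probability at least $1/4$, at least one eighth of the $\nu|\mathcal S|/2$ guesses are wrong. On that event, applying $\widetilde\Omega-\Omega_F$ to the indicator vector of the $y$-coordinates gives $\|\widetilde\Omega-\Omega_F\|^2\ge(\nu/16)(\mu/2)^2$. ∎

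**Proof of Proposition 1.** For the upper bound, take any $\Omega'\in\mathcal U_0(k)$ with $\|\widehat\Sigma_1-\Omega'^{-1}\|_{[2k]}\le C_0\sqrt{2k}\,\tau$. By (2.2), $\Omega$ qualifies with probability at least $1-p^{-4}$. The two factors have the same order, so (A.1) applies to both, with $J$ the union of the two supports of row $t$. Corresponding rows therefore differ by $O(\sqrt k\tau)$. By (2.1), the factors differ by $O(k\tau)$ in spectral norm, and so do $\Omega'$ and $\Omega$.

For the lower bound, take $\nu=1$, $\ell=k-1$, $w=\lfloor p/(3\ell)\rfloor$ and $\beta=c\tau$. List independent standard normal $y_s$ first. Then let $x_j=-\beta\sum_{s\sim j}y_s$ plus noise of variance $1-\beta^2d_j$, and pad with independent coordinates. Since $\|\mathbf L-\mathbf I\|\le\ell\beta\le c$, this model lies in $\mathcal U_0(k)$ for small $c$. We may take $\mu=\ell\beta$.

The likelihood ratio for $\eta_{j_0}$ involves only $(x_{j_0},\mathbf y)$. By (A.9) and (A.8),
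$$1+\chi^2=E(1-\beta^2|\theta\cap\theta'|)^{-n}\le\exp(\ell p^{2c^2}/w)\le\exp(6p^{-\epsilon})$$
when $2c^2\le\epsilon$. Thus $\delta\le1/4$ for large $p$, and Lemma A.2 gives $R(\mathcal U_0(k))\gtrsim k\tau$. ∎

We now return to the family of Section 3. In the next two proofs, all implied constants are absolute.

**Lemma A.3.** *If $\kappa$ is small and $N$ is large, then $\Omega_F\in\mathcal U(k)$ and $\|\Omega_F-\mathbf I\|\le1/4$ for every collection $F$ of proper graphs.*

**Proof.** Split the regression coefficients of the baseline model according to items 1–3 of Section 3.1. In the first two parts, the columns have norm at most $\sqrt2\kappa$ and disjoint supports, except that $z_s^+$ and $z_s^-$ share theirs. In the third part, the rows have norm at most $\sqrt2\kappa$ and disjoint supports. All noise variances are $1+O(\kappa^2)$. Hence $\|\Omega_0-\mathbf I\|=O(\kappa)$.

By (3.5), the absolute row sums of $\Omega_F-\Omega_0$ are $O(h\ell^2)$. This includes the rows of the $y_s$, which receive at most $\ell$ terms from each of $\ell$ copies. By (3.1), we can therefore ensure $\|\Omega_F-\mathbf I\|\le\min(1/4,1-1/M)$.

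For sparsity, list the active variables first, in the order $y,\mathbf r,z^+,x,z^-$. The squares in (3.4) are triangular in this order, so they give the rows of the factor. Each of these rows has at most $2\ell+3$ entries, and each variable occurs in at most $2\ell+3$ of them.

Next list the tree nodes on the two paths of each edge $(j,s)\in F$. Given the active variables, the paths of different edges are independent, and those of $(j,s)$ depend only on $x_j,z_s^\pm,r_{js}$. List their two leaves first. Each path is then a Markov chain with both ends fixed. List its remaining nodes alternately from the two ends, starting at the root. Each such node is regressed only on the nearest listed node on either side. These rows have at most six entries, and they use any variable at most three times per edge.

The variables listed so far include all of their ancestors in the baseline model. So the remaining variables can follow with their baseline equations, which use any variable at most $\ell$ more times. In total, no row or column has more than $6\ell+4\le k$ nonzero entries. ∎

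**Lemma A.4.** *Take $\nu=\ell$. If $c_1$ is small enough, then the family $\Omega_F$ has $\delta\to0$ as $N\to\infty$, uniformly under the conditions of Theorem 3.*

**Proof.** Let $F$ be the collection with $\eta_{j_0}=0$, and obtain $F_\theta$ by adding the edges $(j_0,s)$, $s\in\theta$. Expand (3.5) into terms, each a coefficient times a product of two variables.

Passing from $F$ to $F_\theta$ creates *new* terms, which use an edge at $j_0$. For each $s\in\theta$, it also raises $d_s$ by one and shifts the ranks of the edges at $s$ by at most one. This *alters* some old terms. By (3.3) and the definition of $b_s$, an altered coefficient changes by $O(h)$ times the size listed below. All entries of the table are upper bounds, up to constants.

| Type | Product | Size | Terms per product | New terms | Altered terms |
|---|---|---|---|---|---|
| 1 | $x_jy_s$ | $h\gamma$ | $1$ | $\ell$ | $\ell^2$ |
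| 2 | $x_jr_{j's}$, $r_{js'}z_s^+$ | $h\alpha$ | $1$ | $\ell^2$ | $\ell^3$ |
| 3 | $z_s^+z_{s'}^+$, $x_jx_{j'}$ | $h^2$ | $\ell$ | $\ell^2$ | $\ell^3$ |
| 4 | $r_{js'}r_{j's}$ | $h^2$ | $1$ | $\ell^3$ | $\ell^4$ |

The counts follow from $|\theta|=\ell$ and the degree bound $\ell$. For type 4, note that the product determines the edge $(j,s)$ in (3.5) up to two choices.

Let $\Delta_\theta$ be the symmetric matrix of the new terms of types 1 and 2. Apply the Cauchy–Schwarz inequality within each product. Since $h\ell^2\le1$,
$$\|\Omega_{F_\theta}-\Omega_F-\Delta_\theta\|_F^2\lesssim\ell^3h^4+h^2(\ell^2h^2\gamma^2+\ell^3h^3+\ell^4h^4)\lesssim\ell^3h^4.\tag{A.10}$$
Every product in $\Delta_\theta$ contains exactly one variable of the form $y_s$ or $r_{js}$, and its index $s$ lies in $\theta$. For each $s$, the squared coefficients of these products sum to $O(h^2\gamma^2+\ell h^3)=O(h^2/\ell)$. Therefore
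$$|\operatorname{tr}(\Delta_\theta\Delta_{\theta'})|\lesssim|\theta\cap\theta'|\,h^2/\ell,\qquad\|\Delta_\theta\|_F\lesssim h.\tag{A.11}$$

Multiply each observation by $\Omega_F$. Under $F$, the covariance becomes $\Omega_F$. Under $F_\theta$, with $\mathbf H=\Omega_{F_\theta}-\Omega_F$, it becomes
$$\Omega_F\Omega_{F_\theta}^{-1}\Omega_F=\Omega_F-\mathbf H+\mathbf H\Omega_{F_\theta}^{-1}\mathbf H.$$
By (A.10) and (A.11), this is within $O(\ell^{3/2}h^2)$ of $\Omega_F-\Delta_\theta$ in Frobenius norm. By Pinsker's inequality, replacing it by $\Omega_F-\Delta_\theta$ changes the law of the sample in total variation by at most
$$C\sqrt n\,\ell^{3/2}h^2=C\sqrt{c_1g}\,h\ell^2,$$
which tends to zero by (3.1).

Adding an independent $N(\mathbf 0,\Omega_F-\mathbf I/2)$ vector turns the covariances $\mathbf I/2$ and $\mathbf I/2-\Delta_\theta$ into $\Omega_F$ and $\Omega_F-\Delta_\theta$. This cannot increase total variation. After rescaling, it thus suffices to compare $N(\mathbf 0,\mathbf I)^{\otimes n}$ with the mixture of the laws $N(\mathbf 0,\mathbf I-2\Delta_\theta)^{\otimes n}$.

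For small $\|\mathbf X\|_F$, we have $-\log\det(\mathbf I-\mathbf X)=\operatorname{tr}\mathbf X+O(\|\mathbf X\|_F^2)$. Using (A.9), (A.11), $nh^2/\ell=c_1g$ and (A.8), we get
$$1+\chi^2=E\det(\mathbf I-4\Delta_\theta\Delta_{\theta'})^{-n/2}\le e^{Cnh^4}Ee^{Cc_1g|\theta\cap\theta'|}\le\exp\big(Cnh^4+2^{1-g}e^{Cc_1g}\big).$$
Choose $c_1$ with $Cc_1\le(\log2)/2$. Since $nh^4\le g(h\ell^2)^2\to0$ and $g\to\infty$, it follows that $\chi^2\to0$. ∎

**Proof of Theorem 3.** Since $\mathcal U_0(k)\subset\mathcal U(k)$, Proposition 1 gives $R(\mathcal U(k))\gtrsim k\tau$. This proves the theorem when $k<20$.

Let $k\ge20$. No baseline equation contains both $x_j$ and $y_s$, so $(\Omega_0)_{x_j,y_s}=0$. By (3.5),
$$\sum_s(\Omega_F)_{x_j,y_s}=\sum_{s\sim j}h\gamma/b_s^2.$$
This is zero if $\eta_j=0$ and at least $\mu=\ell h\gamma/2$ if $\eta_j=1$. By Lemmas A.3 and A.4, Lemma A.2 applies with $\nu=\ell$ and gives
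$$R(\mathcal U(k))\ge\frac{\ell^{3/2}h\gamma}{16}=\frac\kappa{16}\sqrt{\frac{c_1g\ell^3}n}\gtrsim\sqrt{\frac{k^3\log N}n}.$$
The two lower bounds together prove the theorem. ∎

## References

Aragam, B., Amini, A.A., Zhou, Q., 2015. Learning directed acyclic graphs with penalized neighbourhood regression. arXiv:1511.08963.

Bickel, P.J., Levina, E., 2008. Regularized estimation of large covariance matrices. Ann. Statist. 36, 199–227.

Cai, T.T., Liu, W., Zhou, H.H., 2016. Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. Ann. Statist. 44, 455–488.

Cai, T.T., Zhou, H.H., 2012. Optimal rates of convergence for sparse covariance matrix estimation. Ann. Statist. 40, 2389–2420.

Cao, X., Zhang, S., 2019. A permutation-based Bayesian approach for inverse covariance estimation. arXiv:1902.09353.

Chen, R.Y., Gittens, A., Tropp, J.A., 2012. The masked sample covariance estimator: an analysis using matrix concentration inequalities. Inf. Inference 1, 2–20.

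Demko, S., Moss, W.F., Smith, P.W., 1984. Decay rates for inverses of band matrices. Math. Comp. 43, 491–499.

Fan, J., Guo, S., Hao, N., 2012. Variance estimation using refitted cross-validation in ultrahigh dimensional regression. J. R. Stat. Soc. Ser. B 74, 37–65.

Gao, M., Tai, W.M., Aragam, B., 2022. Optimal estimation of Gaussian DAG models. arXiv:2201.10548.

Huang, J.Z., Liu, N., Pourahmadi, M., Liu, L., 2006. Covariance matrix selection and estimation via penalised normal likelihood. Biometrika 93, 85–98.

Kang, X., Deng, X., 2017. An improved modified Cholesky decomposition method for precision matrix estimation. arXiv:1710.05163.

Lee, K., Lee, J., Lin, L., 2019. Minimax posterior convergence rates and model selection consistency in high-dimensional DAG models based on sparse Cholesky factors. Ann. Statist. 47, 3413–3437.

Levina, E., Vershynin, R., 2012. Partial estimation of covariance matrices. Probab. Theory Related Fields 153, 405–419.

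Liu, Y., Ren, Z., 2020. Minimax estimation of large precision matrices with bandable Cholesky factor. Ann. Statist. 48, 2428–2454.

Oh, S., Oh, S.-Y., Park, G., 2026. Relaxed sparsest-permutation formulation for causal discovery at scale. arXiv:2605.05568.

Pourahmadi, M., 1999. Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. Biometrika 86, 677–690.

Ren, Z., Sun, T., Zhang, C.-H., Zhou, H.H., 2015. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. Ann. Statist. 43, 991–1026.

Rütimann, P., Bühlmann, P., 2009. High dimensional sparse covariance estimation via directed acyclic graphs. Electron. J. Stat. 3, 1133–1160.

van de Geer, S., Bühlmann, P., 2013. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. Ann. Statist. 41, 536–567.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

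Verzelen, N., 2010. Adaptive estimation of covariance matrices via Cholesky decomposition. Electron. J. Stat. 4, 1113–1150.

Wang, L., Chen, Z., Wang, C.D., Li, R., 2020. Ultrahigh dimensional precision matrix estimation via refitted cross validation. J. Econometrics 215, 118–130.

Yatracos, Y.G., 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist. 13, 768–774.
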